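\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{On the Spectral Gap of Autoregressions and Skewed SV-CHARME models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric ergodicity does not give the central limit theorem for all functions of finite variance. This takes an $L^2$ spectral gap, that is, $\rho$-mixing. We determine which linear autoregressions with regular non-Gaussian noise have a gap. The answer depends on the tails, on the skewness and on a divisibility property of the characteristic polynomial. For Student noise it is negative for almost every autoregression of order at least two. For nonparametric switching models with stable regimes and bounded volatility, we find the exact condition on the noise that guarantees a gap. One explosive regime can destroy the gap even with Gaussian innovations, while one heteroscedastic regime restores it.
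\end{abstract}

\begin{keyword}
Markov switching\sep spectral gap\sep $\rho$-mixing\sep central limit theorem\sep skewness\sep heavy tails
\end{keyword}

\end{frontmatter}

\section{Introduction}

Financial and macroeconomic series are seldom Gaussian. Large shocks are frequent, gains and losses have different tails, and the dynamics changes from one period to another. Engle (1982) \cite{Eng} let the volatility depend on the past, and Hamilton (1989) \cite{Ham} let a hidden Markov chain choose the regime. Stockis, Franke and Tadjuidje Kamgaing (2010) \cite{Sto} studied both effects in the nonparametric CHARME model. Rydlewski and Snarska (2012) \cite{RS} added a squared innovation, which skews the noise, and gave conditions for geometric ergodicity of the resulting skewed SV-CHARME model. For linear autoregressions with a noise density, geometric $\beta$-mixing goes back to Pham and Tran (1985) \cite{PT} and Mokkadem (1988) \cite{Mok}.

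A main use of such results, and a motivation given in \cite{RS}, is the central limit theorem. Geometric ergodicity yields it for functions with a moment of order $2+\delta$. When only the variance is finite, the relevant property is the $\rho$-mixing of Kolmogorov and Rozanov (1960) \cite{KR}. For a Markov chain this is a spectral gap of the transition operator in $L^2$. A gap also bounds the variance of every ergodic average by a fixed multiple of its value under independent sampling. Further limit theorems that follow from it are given by Ferr\'e, Herv\'e and Ledoux (2012) \cite{FHL}.

The gap is automatic for strongly mixing Gaussian sequences \cite{KR}, and for geometrically ergodic reversible chains (Roberts and Rosenthal, 1997 \cite{RR97}). Non-Gaussian autoregressions are as a rule in neither class. Bradley (1983) \cite{Bra83} and H\"aggstr\"om (2005) \cite{Hag} constructed geometrically ergodic chains for which the central limit theorem fails at a square integrable function. Kontoyiannis and Meyn (2012) \cite{KM} deduced that geometric ergodicity does not imply a gap, and Lamperski (2026) \cite{Lam} simplified the example. These chains have countable state spaces and were built for the purpose. The abstract theory has been developed by Roberts and Rosenthal (2008) \cite{RR08}, Derriennic and Lin (2011) \cite{DL}, Brown, Rosenthal and Zhou (2026) \cite{BRZ} and Cuny and Lin (2026) \cite{CL}. Bryc, Dembo and Kagan (2005) \cite{BDK} studied the maximal correlation between a variable and its sum with an independent one, which is the situation of a first order autoregression. To our knowledge, it has not been determined which autoregressions have a gap, even among the linear ones.

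The aim of this paper is to decide this for the linear autoregression and for the main classes of skewed SV-CHARME models. It turns out that the gap fails in very ordinary models. Our main result, Theorem \ref{linear}, classifies the linear autoregressions with regular noise in terms of the characteristic polynomial $\chi$:
\begin{itemize}
\item with power or lognormal tails, there is a gap if and only if $\chi$ divides a binomial $z^N-c$;
\item with Weibull tails of different shapes, the heavier being subexponential, there is a gap if and only if $\chi$ divides a polynomial $z^N-\sum_{j<N}t_jz^j$ with all $t_j\ge0$;
\item in the remaining cases there is always a gap.
\end{itemize}
For example, consider
$$X_t=0.9X_{t-1}-0.2X_{t-2}+\epsilon_t+A\iota_t^2 .$$
With Laplace innovations $\epsilon_t,\iota_t$, it has a gap for $A=0$ and has none for any $A>0$. With Student innovations it has none even for $A=0$. In both negative cases the central limit theorem fails for some function of $(X_t,X_{t-1})$ with finite variance.

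Theorem \ref{nonpar} gives the necessary and sufficient condition on the noise under which all nonparametric models with stable regimes and bounded volatility have a gap. Theorems \ref{switch} and \ref{arch} treat explosive and heteroscedastic regimes.

\section{The Skewed SV-CHARME model and its spectral gap}

The simplest case has one regime and a linear trend,
\begin{equation}\label{ar}
X_t=\phi_1X_{t-1}+\dots+\phi_pX_{t-p}+\xi_t,\qquad \xi_t=\epsilon_t+A\iota_t^2,\quad A\ge0 .
\end{equation}
For $A=0$ this is the usual autoregression. We always suppose that $\phi_p\ne0$ and that all roots of $\chi(z)=z^p-\phi_1z^{p-1}-\dots-\phi_p$ lie in the open unit disc. In the general model a hidden chain $\{Q_t\}$ on $\{1,\dots,K\}$ selects the trend, volatility and skewness functions:
\begin{equation}\label{charme}
X_t=m_{Q_t}(Y_{t-1})+\sigma_{Q_t}(Y_{t-1})\epsilon_t+A_{Q_t}(Y_{t-1})\iota_t^2,
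\end{equation}
where $Y_t=(X_t,\dots,X_{t-p+1})$.

\subsection{Model definition}

We write $|\cdot|$ for the maximum norm, $W(y)=\max(1,|y|)$, $W_t=W(Y_t)$ and $Z_t=(Q_t,Y_t)$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

\begin{ass}\label{a1}
The chain $\{Q_t\}$ is irreducible and aperiodic, with transition probabilities $a_{ij}$. The sequences $\{\epsilon_t\}$ and $\{\iota_t\}$ are iid, with bounded, continuous and positive densities $f$ and $g$. The three sequences are independent.
\end{ass}

\begin{ass}\label{a2}
The functions $m_k$, $\sigma_k>0$ and $A_k\ge0$ are Borel, $\sigma_k$ is bounded away from zero on bounded sets, and $|m_k|+\sigma_k+A_k\le\Gamma W$ for some $\Gamma\ge1$.
\end{ass}

\begin{ass}\label{a3}
There are $s>0$, $\lambda\in(0,1)$ and $C$ such that, for all $n$ and all initial states $z=(k,y)$,
$$\EE_zW_n^s\le C\left(\lambda^nW(y)^s+1\right).$$
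\end{ass}

For $p=1$, the conditions of \cite{RS} imply the growth bound in Assumption \ref{a2}, and Assumption \ref{a3} with $s=2$. By Jensen's inequality, $s$ may always be decreased.

Let $P$ be the kernel of the Markov chain $\{Z_t\}$. If $Y_{t-1}$ is bounded, then in every regime the conditional density of $X_t$ is bounded below on bounded sets. Hence, for large $n$, every bounded set satisfies a minorization condition for $P^n$. By Harris' theorem \cite{HM} there is a unique invariant law $\pi$, and
$$\beta_n=\int\sup_B|P^n(z,B)-\pi(B)|\,\pi(dz)$$
tends to zero geometrically. The same observation shows that $\pi$ has a density $\pi(z)$ which is bounded below on bounded sets. From now on the chain is stationary and indexed by all integers.

Let $\rho(n)$ be the maximal correlation between $\mathcal F_0=\sigma(Z_t,t\le0)$ and $\sigma(Z_t,t\ge n)$. It equals the norm of $P^n$ on the space $L^2_0(\pi)$ of centred functions. Thus either $\rho(n)=1$ for all $n$, or $\rho(n)\to0$ geometrically. In the second case we say that the model \emph{has a gap}. If $E_i\in\mathcal F_0$ and $E_i'\in\sigma(Z_n)$ have probabilities tending to zero, then
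\begin{equation}\label{events}
\rho(n)\ge\limsup_i\frac{\PP(E_i\cap E_i')}{\sqrt{\PP(E_i)\PP(E_i')}} .
\end{equation}

Two more assumptions concern $\xi=\epsilon+A\iota^2$ and are used only where stated. Let $h$ be the density of $\xi$, which is bounded, continuous and positive. Put $T_\pm(r)=\PP(\pm\xi>r)$ and $T=T_++T_-$.

\begin{ass}\label{a4}
There are $\gamma>0$ and $C_0\ge1$ such that $h(ux)\le C_0u^{-1-\gamma}h(x)$ for all $|x|\ge1$ and $u\ge C_0$.
\end{ass}

\begin{ass}\label{a5}
Each tail has an index $\alpha_\pm\ge0$. Index $0$ means that $-\log T_\pm$ is slowly varying. Index $\alpha_\pm>0$ means that $-\log T_\pm(r)\sim b_\pm r^{\alpha_\pm}$ with $b_\pm>0$. If the indices are different and both are at least $1$, then in addition $h$ has finite Fisher information and satisfies a Poincar\'e inequality $\mathrm{Var}\,\psi(\xi)\le C\,\EE\psi'(\xi)^2$.
\end{ass}

Assumption \ref{a4} holds whenever, in each tail, $h$ or $-\log h$ is comparable to a power of $|x|$. It also holds for lognormal tails. Integrating it gives
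\begin{equation}\label{decay}
T_\pm(ur)\le Cu^{-\gamma}T_\pm(r),\qquad T_\pm(C_0r)\le Cr\,h(\pm r)\qquad(u,r\ge1).
\end{equation}
In particular $\EE|\xi|^s<\infty$ for $s<\gamma$, so (\ref{ar}) satisfies Assumptions \ref{a2} and \ref{a3}. Put $w_j=1/((j+1)(j+2))$ for $j\ge0$. If a series exceeds $r$, then for some $j$ its $j$th term exceeds $w_jr$. Together with (\ref{decay}) this gives, for every $\theta\in(0,1)$,
\begin{equation}\label{sum}
\PP\Big(\sum_{j\ge0}\theta^j\xi_j^\pm>r\Big)\le CT_\pm(r/C),\qquad
\PP\Big(\sum_{j\ge0}\theta^j|\xi_j|>r\Big)\le CT(r/C).
\end{equation}

\subsection{Three lemmas}

Let $\partial(B)=\PP(Z_0\in B,Z_1\notin B)=\PP(Z_0\notin B,Z_1\in B)$, and let
$$\Phi=\inf\{\partial(B)/\pi(B):\ 0<\pi(B)\le1/2\}$$
be the conductance. The first lemma collects general facts about Markov chains, for which we claim no novelty; compare \cite{LS,RR08,DL,CL}.

\begin{lem}\label{cond}
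Let Assumptions \ref{a1}--\ref{a3} hold.

(i) The model has a gap if and only if $\Phi>0$. It has one if, for some $n$ and all $B$ of sufficiently small measure,
\begin{equation}\label{escape}
\PP(Z_0\in B,Z_n\in B)\le\tfrac34\pi(B).
\end{equation}

(ii) Put $S_n(\psi)=n^{-1/2}\sum_{t=1}^n\psi(Z_t)$. If there is a gap, $S_n(\psi)$ has a (possibly degenerate) normal limit for every $\psi\in L_0^2(\pi)$. If there is none, $S_n(\psi)$ is not tight for some $\psi\in L^2_0(\pi)$.
\end{lem}

\noindent Proof. 1. Inequality (\ref{escape}) implies $\partial(B)\ge\pi(B)/(4n)$. It holds for all $B$ with $b_0\le\pi(B)\le1/2$ once $\beta_n\le b_0/4$, and for all $B$ with $\pi(B)\le1/2$ once $\rho(n)\le1/4$. So $\Phi>0$ follows from a gap, and also from the condition on sets of small measure.

2. Let $\Phi>0$. The Cheeger inequality of Lawler and Sokal (1988) \cite{LS}, applied to $(P+P^*)/2$, states that
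$$\mathrm{Var}_\pi\psi\le4\Phi^{-2}\,\EE(\psi(Z_1)-\psi(Z_0))^2 .$$
Suppose there is no gap. Then $P$ has an approximate eigenvalue $\omega$ with $|\omega|=1$ on complex $L^2_0(\pi)$, with unit approximate eigenvectors $\psi_j$. We have
$$\EE|\psi_j(Z_1)-\omega\psi_j(Z_0)|^2=2-2\,\mathrm{Re}\langle P\psi_j,\omega\psi_j\rangle\to0 .$$
By Cheeger's inequality, $|\psi_j|\to1$ in $L^2$. Thus $\psi_j$ is within $o(1)$ of a function of modulus one, and $1=\lim_j\|P^n\psi_j\|_2\le2\sqrt{\beta_n}$. This is false for large $n$.

3. With a gap, $I-P$ is invertible on $L^2_0(\pi)$, and the central limit theorem is that of Gordin and Lif\v sic (1978) \cite{GL}. Conversely, let $S_n(\psi)$ be tight for every $\psi$. The closed sets $\{\psi:\sup_n\PP(|S_n(\psi)|>M)\le1/10\}$ cover $L^2_0(\pi)$. By Baire's theorem there is $M$ with $\PP(|S_n(\psi)|>M)\le1/5$ for all $n$ and $\|\psi\|_2\le1$.

For $b=\pi(B)\in(0,1/2]$, take $\psi=(1_B-b)/\sqrt b$ and $n=\lfloor M^2/b\rfloor+1$. If $Z_1,\dots,Z_n$ avoid $B$, then $|S_n(\psi)|>M$. Hence $4/5\le b+(n-1)\partial(B)\le1/2+M^2\partial(B)/b$, so $\Phi>0$. \hfill$\square$

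\medskip
If the $\sigma_k$ are bounded away from zero, then all $P^n(z,\cdot)$ with $n\ge p$ have densities bounded by one constant $D$. The next lemma gives a gap when the chain moves from rare states to much less rare ones.

\begin{lem}\label{crit}
Let Assumptions \ref{a1}--\ref{a3} hold, with the $\sigma_k$ bounded away from zero. Suppose there are $n\ge p$, a number $r$, an $\mathcal F_0$-measurable variable $S$, a measurable function $\tau$ and an event $G$ such that

(i) $\PP(G\mid\mathcal F_0)\ge3/4$, and $S\ge\tau(Z_n)$ on $G$;

(ii) $Y_0$ is bounded on $\{S\le r\}$;

(iii) $\PP(S\ge\max(r,\tau(z)))\le\pi(z)/(4D)$ for all $z$.

\noindent Then the model has a gap.
\end{lem}

\noindent Proof. Split $\{Z_0\in B,Z_n\in B\}$ into three parts. The part outside $G$ has probability at most $\pi(B)/4$. The part in $G\cap\{S>r\}$ has probability at most
$$D\int_B\PP(S\ge\max(r,\tau(z)))\,dz\le\pi(B)/4 .$$
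On $\{S\le r\}$ the state $Z_0$ is bounded. So for a large $r'$,
$$P^n(Z_0,B)\le\tfrac18+D\int_{B\cap\{W\le r'\}}dz\le\tfrac18+C\pi(B).$$
Thus (\ref{escape}) holds when $\pi(B)$ is small. \hfill$\square$

\medskip
The last lemma is in the spirit of the lower limits for convolution tails of Foss and Korshunov (2007) \cite{FK}.

\begin{lem}\label{shock}
Let $H(r)=-\log\PP(\zeta>r)$ be finite and continuous, with $H(1)>0$ and $H(r)=o(r^\kappa)$ for some $\kappa\in(0,1)$. Let $R\ge0$ be independent of $\zeta$, with $\EE e^{cH(R)}<\infty$ for some $c>0$. Then there are $\delta>0$ and a sequence $r\to\infty$ along which
$$\PP(\zeta+R>r,\ R\le\delta r)\le(1+o(1))\,\PP(\zeta>r).$$
\end{lem}

\noindent Proof. There are arbitrarily large $r$ such that $H(u)\ge H(r)(u/r)^\kappa$ for all $u\in[1,r]$. Fix $\delta\le1/2$ with $\delta^{1-\kappa}\le c$. For such $r\ge2$ and $0\le u\le\delta r$, we have $H(r-u)\ge H(r)(1-u/r)$. The ratio of the two probabilities is therefore at most $\EE[e^{H(r)R/r};R\le\delta r]$. For $1\le u\le\delta r$ we have $H(r)u/r\le(u/r)^{1-\kappa}H(u)\le cH(u)$. By dominated convergence the expectation tends to $1$. \hfill$\square$

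\subsection{Linear autoregressions}

\begin{tw}\label{linear}
Consider (\ref{ar}) under Assumptions \ref{a1}, \ref{a4} and \ref{a5}, and let $\alpha=\min(\alpha_+,\alpha_-)$.

(a) If $\alpha=0$, the model has a gap if and only if $\chi$ divides $z^N-c$ for some $N\ge1$ and $c\in\RR$.

(b) If $0<\alpha<1$ and $\alpha_+\ne\alpha_-$, the model has a gap if and only if $\chi$ divides $z^N-\sum_{j<N}t_jz^j$ for some $N\ge1$ and $t_0,\dots,t_{N-1}\ge0$.

(c) If $\alpha_+=\alpha_->0$, or if $\alpha\ge1$, the model has a gap.
\end{tw}

The gap fails when a large shock can be recognized from the state after an arbitrarily long time. For power tails it is classical that large values come from single shocks (Davis and Resnick, 1985 \cite{DR}), and Fries (2018) \cite{Fri} used the patterns left by such shocks for prediction.

\medskip
\noindent Proof. Let $F$ be the companion matrix, $v_0=(1,0,\dots,0)^T$ and $v_j=F^jv_0$. Then
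$$Y_t=FY_{t-1}+v_0\xi_t=\sum_{j\ge0}v_j\xi_{t-j}.$$
The matrix $F$ is invertible, and $\|F^j\|\le C\theta^j$ for some $\theta\in(0,1)$. The vectors $v_0,\dots,v_{p-1}$ form a basis of determinant one. Hence $v_N=\sum_{j<N}t_jv_j$ if and only if $\chi$ divides $z^N-\sum_{j<N}t_jz^j$.

\medskip
1. \emph{There is a gap if $\alpha>0$ and either $\alpha_+=\alpha_-$ or the condition in (b) holds.}
We first find $\ell\ge p$ and representations
$$v_j=\sum_{i<\ell}d_{ji}v_i,\qquad |d_{ji}|\le C\theta^j\qquad(j\ge0).$$
If $\alpha_+=\alpha_-$, take $\ell=p$ and use the basis. Otherwise take $\ell=N$. The cone generated by $v_0,\dots,v_{N-1}$ is then $F$-invariant, so it contains every $v_j$. By Carath\'eodory's theorem each $v_j$ is a nonnegative combination of linearly independent generators. This gives the bound, with $d_{ji}\ge0$.

Let $\Lambda(t)=(t^+)^{\alpha_+}+(t^-)^{\alpha_-}$. By (\ref{decay}), $h(t)\ge ce^{-C\Lambda(t)}$. Choose $M$, independent of $n$, so that $G=\{|Y_n-F^nY_0|\le M\}$ has probability at least $3/4$. This event is independent of $\mathcal F_0$. We claim that for all real $x_0,\dots,x_{\ell-1}$,
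\begin{equation}\label{lower}
\pi(y)\ge c\exp\Big(-C\sum_{i<\ell}\Lambda(x_i)\Big)\quad\text{if}\quad\Big|y-\sum_{i<\ell}x_iv_i\Big|\le M .
\end{equation}
Indeed, $\pi(y)=\EE\prod_{i<p}h(u_i)$, where the $u_i$ are the coordinates of $y-\sum_{i\ge p}v_i\xi_{-i}$ in the basis. Restrict the expectation to the event that $|Y_{-\ell}|\le1$ and $|\xi_{-i}-x_i|\le1$ for $p\le i<\ell$. There $|u_i-x_i|\le C$ for $i<p$, and (\ref{lower}) follows.

Put $U_\pm=\sum_j\theta^j\xi_{-j}^\pm$ and $S=U_+^{\alpha_+}+U_-^{\alpha_-}$. By (\ref{sum}), $\EE e^{2c_1S}<\infty$ for some $c_1>0$. Moreover,
$$F^nY_0=\sum_{i<\ell}x_iv_i\quad\text{with}\quad x_i=\sum_{j\ge0}d_{n+j,i}\,\xi_{-j}.$$
We always have $|x_i|\le C\theta^n(U_++U_-)$, and if the $d_{ji}$ are nonnegative, then $x_i^\pm\le C\theta^nU_\pm$. In both of our cases, therefore, $\sum_i\Lambda(x_i)\le C\theta^{n\alpha}S$.

For large $n$, (\ref{lower}) now gives $\pi(Y_n)\ge c_2e^{-c_1S}$ on $G$. So $S\ge\tau(Y_n)$ on $G$, where $\tau(y)=c_1^{-1}\log(c_2/\pi(y))$. By Markov's inequality, $\PP(S\ge\tau(y))\le C\pi(y)^2$. Hence
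$$\PP(S\ge\max(r,\tau(y)))\le C\,\PP(S\ge r)^{1/2}\,\pi(y).$$
Since $|Y_0|\le C(U_++U_-)$, Lemma \ref{crit} applies for large $r$.

\medskip
2. \emph{There is a gap if $\alpha\ge1$ and $\alpha_+\ne\alpha_-$.}
This is a standard gradient argument (see \cite{BGL}). Let $\psi$ be smooth with compact support and let $n\ge p$. For a unit vector $e$, write $F^ne=\sum_{i<p}x_iv_i$, where $|x_i|\le C\theta^n$. Integration by parts gives
$$\partial_eP^n\psi(y)=-\sum_{i<p}x_i\,\EE_y\big[\psi(Y_n)\,(h'/h)(\xi_{n-i})\big].$$
As the Fisher information is finite, $|\nabla P^n\psi|^2\le C\theta^{2n}P^n(\psi^2)$. The Poincar\'e inequality passes to product measures, and hence to $\pi$, because $\sum_j|v_j|^2<\infty$. Thus $\mathrm{Var}_\pi P^n\psi\le C\theta^{2n}\|\psi\|_2^2$. By density, $\rho(n)\le C\theta^n$.

\medskip
3. \emph{There is a gap if $\chi$ divides $z^N-c$.}
After doubling $N$, we have $F^N=\phi I$ with $0<\phi<1$. Then $Y_t=\sum_{j<N}v_jU_{t-j}$, where $U_t=\phi U_{t-N}+\xi_t$. The process $\{U_t\}$ consists of $N$ independent first order autoregressions. By the Cs\'aki--Fischer theorem (see \cite{Bra05}), the maximal correlation of a family of independent pairs is the largest of their maximal correlations. So it is enough to treat $U_t=\phi U_{t-1}+\xi_t$.

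Let $q$ be the stationary density, which is continuous and positive. Let $x\ge1$, and let $u$ be so large that $uw_j\phi^{-j}\ge C_0$ for all $j$. If $\sum_j\phi^j\xi_{-j}\ge ux$, then some term is at least $w_jux$. Conditioning on the other terms, we obtain
$$q(ux)\le\sum_j\phi^{-j}\sup\{h(v):v\ge uw_j\phi^{-j}x\}\le Cu^{-1-\gamma}h(x).$$
The bound $q(ux)\le Cu^{-1-\gamma}h(x)$ holds in the same way for $x\le-1$. For $|x|\ge2$ we also have $q(x)\ge c\min_{|v|\le1}h(x+v)\ge c\,h(2C_0x)$. Applying the upper bound at the point $2C_0x$ gives
\begin{equation}\label{qdecay}
q(ux)\le Cu^{-1-\gamma}q(x)\qquad(|x|\ge2,\ u\ge C).
\end{equation}

Write $U_n=\phi^nU_0+\zeta_n$, and choose $M\ge1$ with $\PP(|\zeta_n|>M)\le1/4$ for all $n$. Given $\zeta_n$ with $|\zeta_n|\le M$, the density of $U_n$ at a point $|x|\ge2M$ is
$$\phi^{-n}q(\phi^{-n}(x-\zeta_n))\le C\phi^{n\gamma}q(x)\le q(x)/4$$
for large $n$, by (\ref{qdecay}). Also $\PP(U_n\in B\cap[-2M,2M]\mid U_0)\le C\pi(B)$. Therefore $\PP(U_0\in B,U_n\in B)\le\pi(B)/4+\pi(B)/4+C\pi(B)^2$, and Lemma \ref{cond} applies.

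\medskip
4. \emph{Necessity in (a).}
Suppose $\chi$ divides no $z^N-c$. Since $F$ is invertible, the lines $\RR v_j$ are then pairwise distinct. The function $H=-\log T$ is slowly varying.

Fix $n\ge1$ and a linear functional $L$ with $L(v_n)=1$. Then $L(Y_n)=\xi_0+R_0$, with $R_0$ independent of $\xi_0$. Choose $M$ with $\PP(|R_0|\le M)\ge1/2$, and put $R=|R_0|+M$. By (\ref{sum}) and slow variation, $\PP(R>u)\le Ce^{-H(u)/2}$. So Lemma \ref{shock} applies to $\zeta=|\xi_0|$, and provides $\delta$ and a sequence $r\to\infty$. Let
$$E=\{|\xi_0|>r\},\qquad E'=\{|L(Y_n)|+M>r,\ |Y_n-L(Y_n)v_n|\le\sqrt r\}.$$
The vector $Y_n-L(Y_n)v_n$ does not involve $\xi_0$. Hence $\PP(E'\mid E)\ge1/2-o(1)$.

To bound $\PP(E')$, write $Y_n=\sum_{j\le J}v_j\xi_{n-j}+\Delta$. By (\ref{decay}) we can fix $J\ge n$ so that for all $r\ge1$,
$$\PP(|\Delta|>|v_n|r/4)\le\sum_{j>J}T\Big(\frac{w_j|v_n|r}{4|v_j|}\Big)\le T(r).$$
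Call one of the $J+2$ independent summands large if its norm exceeds $\delta'r$. For fixed $\delta'>0$, the probability that two are large is $O(T(r/C)^2)=o(T(r))$.

On $E'$, for large $r$, we have $|Y_n|\ge|v_n|r/2$, and $Y_n$ is at distance at least $cr$ from each line $\RR v_j$ with $j\le J$, $j\ne n$. Take $\delta'$ small enough. If $E'$ occurs and at most one summand is large, then one of two things happens:
\begin{itemize}
\item the large summand is $\Delta$, and $|\Delta|>|v_n|r/4$;
\item the large summand is $v_n\xi_0$, and then $R\le\delta r$ and $|\xi_0|+R>r$.
\end{itemize}
Thus $\PP(E')\le(2+o(1))\PP(E)$ along the sequence. By (\ref{events}), $\rho(n)\ge2^{-3/2}$ for every $n$.

\medskip
5. \emph{Necessity in (b).}
By symmetry let $\alpha=\alpha_+<\alpha_-$, and put $b=b_+$. Suppose the condition fails and fix $N$. Then $v_N$ is outside the cone generated by $v_0,\dots,v_{N-1}$. By Farkas' lemma some linear functional satisfies
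$$L(v_N)>\max\{0,L(v_0),\dots,L(v_{N-1})\}.$$
The $v_j$ are pairwise distinct, since no eigenvalue of $F$ is zero or a root of unity. After a small perturbation of $L$, the numbers $L(v_j)$ are pairwise distinct too. They tend to zero, so they have a unique maximum, at some $n\ge N$. After scaling,
$$L(v_n)=1>\sup_{j\ne n}L(v_j).$$

Again $L(Y_n)=\xi_0+R_0$. Choose $M>0$ with $\PP(R_0\ge-M)\ge1/2$, and put $R=R_0^++M$. Since $\alpha<1$,
$$R^\alpha\le M^\alpha+\sum_{j\ne n}\big((L(v_j)\xi_{n-j})^+\big)^\alpha .$$
Take $b'>b$ with $b'\sup_{j\ne n}(L(v_j)^+)^\alpha<b$. Each term of the sum has a finite exponential moment of order $b'$; for negative $L(v_j)$ this uses $\alpha_->\alpha$. These moments are $1+O(\theta^{j\alpha})$. Hence $\EE e^{b'R^\alpha}<\infty$, and Lemma \ref{shock} applies to $\zeta=\xi_0$.

Let $0<b_1<b$. On the event $\{\xi_0+R>r,\ R>\delta r\}$,
$$b_1(\xi_0^+)^\alpha+b'R^\alpha\ge\big(b_1+(b'-b_1)\delta^\alpha\big)r^\alpha .$$
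The exponential of the left side is integrable, and the coefficient on the right exceeds $b$ when $b_1$ is close to $b$. So this event has probability $o(T_+(r))$.

Now let $E=\{\xi_0>r\}$ and $E'=\{L(Y_n)+M>r\}\subset\{\xi_0+R>r\}$. Then $\PP(E'\mid E)\ge1/2$, and $\PP(E')\le(1+o(1))\PP(E)$ along the sequence of Lemma \ref{shock}. By (\ref{events}), $\rho(n)\ge1/2$. As $N$ was arbitrary, there is no gap. \hfill$\square$

\medskip
The condition in (a) says that the roots are simple and that their ratios are roots of unity. It always holds for $p=1$, and it fails for almost all coefficients when $p\ge2$.

The polynomials in (b) were studied by Roitman and Rubinstein (1992) \cite{Roi}. The condition clearly holds if all $\phi_i\ge0$. A polynomial $z^N-\sum t_jz^j$, with $t_j\ge0$ not all zero, has exactly one positive root, which is simple and of maximal modulus. So the condition fails if $\chi$ has two positive roots, or a positive root that is not of maximal modulus.

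The example in the Introduction has roots $0.5$ and $0.4$. For Laplace innovations, $(\alpha_+,\alpha_-)$ is $(1,1)$ when $A=0$ and $(1/2,1)$ when $A>0$. For Gaussian innovations and $A>0$ it is $(1,2)$, and (c) applies. Indeed, the Fisher information of $\xi$ is at most that of $\epsilon$. Moreover $\iota^2$ has hazard rate bounded below, so it is a Lipschitz image of an exponential variable, and $\xi$ satisfies a Poincar\'e inequality.

\subsection{Nonparametric trend functions}

Let $A_k=A\sigma_k$, so that $X_t=m_{Q_t}(Y_{t-1})+\sigma_{Q_t}(Y_{t-1})\xi_t$. Call such a model \emph{dissipative} if the $\sigma_k$ are bounded above and away from zero, and if there are $\theta\in(0,1)$ and a Lipschitz function $V(y)\ge|y|$ with
$$V(m_k(y),y_1,\dots,y_{p-1})\le\theta V(y)+C\qquad\text{for all }k,y .$$
This covers all Borel trends with $|m_k(y)|\le\theta'|y|+C$ for some $\theta'<1$, and linear regimes with joint spectral radius below one. In a dissipative model
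\begin{equation}\label{diss}
V(Y_t)\le\theta V(Y_{t-1})+C(1+|\xi_t|),
\end{equation}
so under Assumption \ref{a4} it satisfies Assumptions \ref{a2} and \ref{a3}.

\begin{tw}\label{nonpar}
Let Assumptions \ref{a1} and \ref{a4} hold, fix $p$ and put $d=\min(p,2)$. All dissipative models of order $p$ driven by $\xi$ have a gap if and only if, for some $C$,
\begin{equation}\label{tail}
\PP(|\xi|>C|x|)\le C\,h(x)^d\qquad\text{for all }|x|\ge1 .
\end{equation}
If (\ref{tail}) fails, there is a model without a gap with $K=1$, $\sigma\equiv1$ and $|m(y)|\le|y_1|/2$.
\end{tw}

\noindent Proof. 1. Assume (\ref{tail}), and let $h_*(r)=\min_{|x|\le r}h(x)$ for $r\ge1$. Assumption \ref{a4} gives $h_*(r)\ge c\min\{h(C_0r),h(-C_0r)\}$. By (\ref{tail}) and (\ref{decay}), $T(C_1r)\le h_*(r)^d$ for some $C_1\ge1$. If $d=2$, then $h_*(2r)\le T(r)$ yields $T(2C_1r)\le T(r)^2$, and this can be iterated. Using (\ref{decay}) once more, for every $\eta>0$ we find $C_\eta$ with
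\begin{equation}\label{power}
T(C_\eta r)\le\eta\,h_*(r)^p\qquad(r\ge1).
\end{equation}

2. Starting from $|Y_0|\le1$ and multiplying the conditional densities of $X_1,\dots,X_p$, we get $\pi(k,y)\ge c\,h_*(CW(y))^p$. By (\ref{diss}) and (\ref{sum}), $\PP(|Y_0|\ge r)\le CT(r/C)$. So (\ref{power}) provides $C_2$ with
$$\PP(|Y_0|\ge C_2W(y))\le\pi(k,y)/(4D)\qquad\text{for all }k,y .$$
By (\ref{diss}), $|Y_n|\le C_3\theta^n|Y_0|+M$ on an event $G$ which is independent of $\mathcal F_0$ and has probability at least $3/4$. Here $C_3$ and $M$ do not depend on $n$. Take $S=|Y_0|$ and $\tau(k,y)=(|y|-M)/(C_3\theta^n)$. For large $n$ and $r$ we have $\max(r,\tau)\ge C_2W$. Lemma \ref{crit} gives the gap.

3. Suppose that (\ref{tail}) fails, and let $h^*(x)=\sup_{u\ge1}h(ux)$. Since $h^*(C_0x)\le C_0h(x)$, the ratio $T(C|x|)/h^*(x)^d$ is unbounded as $|x|\to\infty$, for every $C$. We use this to build into the trend long, nearly deterministic paths like those of \cite{Bra83,Hag}.

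Any trend with $|m(y)|\le|y_1|/2$ is dissipative, with $V(y)=\max_i2^{p-i}|y_i|$. It gives $|X_0|\le U=\sum_j2^{-j}|\xi_{-j}|$. Choose $r_1$ with $\PP(U>r_1)\le1/2$, and put $m=0$ on $\{|y_1|\le r_1\}$. At stage $n\ge2$ we define $m$ on a layer $\{r_{n-1}<|y_1|\le r_n\}$.

Choose $w$ with $T(w)\le n^{-2}$. Then choose $x$ with $|x|>r_{n-1}+2w$ and
\begin{equation}\label{choice}
T(2\cdot4^n|x|)\ge4n\big((2w)^d+1\big)h^*(x)^d .
\end{equation}
Put $x_j=2\cdot4^{n-j}x$ for $0\le j\le n$. Define the disjoint sets
$$I_0=\{u:|x_0|\le|u|\le r_n\},\qquad I_j=[x_j-w,x_j+w]\quad(1\le j\le n),$$
with $r_n$ so large that $\PP(\xi\in I_0)\ge T(|x_0|)/2$ and $\PP(U>r_n)\le h^*(x)^d$. Let $B_0=\{y_1\in I_0\}$. For $j\ge1$, let $B_j=\{y_1\in I_j\}$ if $d=1$, and $B_j=\{y_1\in I_j,\ y_2\in I_{j-1}\}$ if $d=2$. Put $m=x_{j+1}$ on $B_j$ for $j<n$, and $m=0$ on the rest of the layer. Then $|m(y)|\le|y_1|/2$.

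4. Consider the completed model and the set $B=B_0\cup\dots\cup B_n$ of stage $n$. We have $\pi(B)\le1/2$, $\pi(B_0)\ge T(|x_0|)/4$ and $\pi(B_{j+1})\ge(1-n^{-2})\pi(B_j)$. Hence $\pi(B)\ge n\pi(B_0)/2$.

Suppose $Y_0\notin B$ and $Y_1\in B_j$ for a given $j\ge1$. For $d=2$ this forces $j\ge2$, $X_0\in I_{j-1}$, $m(Y_0)=0$ and $Y_{-1}\notin B_{j-2}$. There are three possibilities.
\begin{itemize}
\item $|X_{1-d}|>r_n$. This has probability at most $h^*(x)^d$.
\item $d=2$ and $Y_{-1}\in B_i$ for some $i<n$. Then $i\ne j-2$, so $|\xi_0|>w$. This has probability at most $n^{-2}\pi(B)$.
\item The trend is at most $r_{n-1}$ in modulus in each of the last $d$ steps. Then each of these steps needs an innovation in an interval of length $2w$ lying beyond $x$. This has probability at most $(2wh^*(x))^d$.
\end{itemize}
Summing over $j$, adding the entrances to $B_0$ and using (\ref{choice}), we obtain
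$$\partial(B)\le2\pi(B_0)+\pi(B)/n\le5\pi(B)/n .$$
Thus $\Phi=0$, and there is no gap. \hfill$\square$

\medskip
For $A=0$, condition (\ref{tail}) holds for Gaussian and Laplace noise and fails for Student noise. For $h(x)$ proportional to $\exp(-\log^2(1+|x|))$, it holds when $p=1$ and fails when $p\ge2$. For Gaussian innovations and any $A>0$ it fails, because the right tail is exponential and the left one is Gaussian. Thus the skewness term of \cite{RS}, however small, removes a guarantee that the Gaussian CHARME model has.

\subsection{An explosive regime}

Assumption \ref{a3} allows some regimes to be explosive. The gap can then fail on an open set of linear models with Gaussian innovations.

\begin{tw}\label{switch}
Let $\phi_1,\dots,\phi_K$ be distinct nonzero numbers with $|\phi_1|>1$. Choose $\eta\in(0,1/2]$ such that $|\phi_1|\ge1+2\eta$, $|\phi_k|\ge2\eta$ and $|\phi_k-\phi_l|\ge4\eta$ for $k\ne l$. Consider (\ref{charme}) under Assumptions \ref{a1}--\ref{a3}, with $p=2$, $a_{11}>0$ and
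$$m_k(y)=\phi_ky_1+\phi_k'y_2,\qquad 0<|\phi_k'|\le\eta^2/2 .$$
If the $\sigma_k$ and $A_k$ are bounded and the innovations have all moments, then there is no gap. In fact the observed process $\{X_t\}$ is not $\rho$-mixing.
\end{tw}

\noindent Proof. Let $e_t=X_t-m_{Q_t}(Y_{t-1})$, so that $|e_t|\le C(|\epsilon_t|+\iota_t^2)$. Call the time $t$ regular if $|X_t|\ge\eta|X_{t-1}|$. If $t-1$ is regular and $|e_t|\le\eta|X_{t-1}|/2$, then
\begin{equation}\label{ratio}
|X_t-\phi_{Q_t}X_{t-1}|\le\eta|X_{t-1}|,
\end{equation}
and so $t$ is regular.

1. Start at a regular time in regime $1$ with $|X_t|$ large. With probability at least $(a_{11}/2)^j$, the next $j$ steps stay in regime $1$ and satisfy (\ref{ratio}). Each of them multiplies $|X|$ by at least $1+\eta$. Hence $\PP(|X_0|>r)\ge cr^{-\kappa}$ for some $\kappa$ and all $r\ge1$. So there are $C_*$ and a sequence $r\to\infty$ with $\PP(|X_0|>r)\le C_*\PP(|X_0|>3r)$.

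2. Fix $n$, and let $G$ be the event that $|e_t|\le\sqrt r(1+|t|)$ for all $t\le n$. Then $\PP(G^c)=o(r^{-\kappa})$. For large $r$, the time $0$ is almost surely regular on $G\cap\{|Y_0|\ge r^{2/3}\}$. Indeed, otherwise $|X_{-1}|\ge r^{2/3}$. Applying the implication around (\ref{ratio}) backwards, we find by induction that every time $-j$ is irregular and that $|X_{-j-1}|\ge\eta^{-j}r^{2/3}$. By stationarity this has probability zero.

3. Let $F_k$ be the companion matrix of regime $k$, which is invertible. Put $\Theta(y)=F_{k(y)}^{-1}y$, where $k(y)$ is the first index minimizing $|y_1-\phi_ky_2|$. Let $\hat X$ be the first coordinate of $\Theta^n(Y_n)$. We claim that $|\hat X-X_0|<r$ on $G$ for large $r$.

If $|Y_0|<r^{2/3}$, both numbers are $O(r^{2/3})$. Otherwise, by step 2 and induction, (\ref{ratio}) holds for $1\le t\le n$, with $|X_{t-1}|\ge\eta^tr^{2/3}$. So $k(y)=Q_t$ whenever $y=Y_t+O(\sqrt r)$. Backward induction gives $\Theta^{n-t}(Y_n)=Y_t+O(\sqrt r)$, which proves the claim.

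4. Let $E=\{|X_0|>3r\}$ and $E'=\{|\hat X|>2r\}$. Then $E\cap G\subset E'$ and $E'\cap G\subset\{|X_0|>r\}$. By (\ref{events}), $\rho(n)\ge C_*^{-1/2}$ for every $n$. Both events depend only on the observed process. \hfill$\square$

\medskip
For example, take $\phi_1=2$, $\phi_2=1/2$ and $\phi_1'=\phi_2'=1/32$, with iid regimes and $\PP(Q_t=1)=1/10$. Assumption \ref{a3} holds with $s=2$ by Minkowski's inequality, since $\sqrt{5/8}+1/32<1$. Here $\{Y_t\}$ is itself a Markov chain. By the proof of Lemma \ref{cond}, the central limit theorem fails for a square integrable function of $(X_t,X_{t-1})$.

\subsection{A heteroscedastic regime}

Call the regime $k$ \emph{heteroscedastic} if $\sigma_k+A_k\ge cW$. Noise of the size of the state erases the information used in all the counterexamples above.

\begin{tw}\label{arch}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that for some $\gamma>0$,
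$$\PP(|\epsilon|>ur)\le Cu^{-\gamma}\PP(|\epsilon|>r)\qquad(u,r\ge1),$$
and likewise for $\iota$. Suppose also that all regimes are heteroscedastic, or that some heteroscedastic regime $k$ has $\min_ia_{ik}>0$. Then the model has a gap.
\end{tw}

\noindent Proof. 1. In both cases there are $\ell\ge p$ and a regime that can be reached from every regime in exactly $\ell$ steps, all of them into heteroscedastic regimes. We show that for each $L>1$ there are $c_L>0$ and probability measures $\nu_r$, $r\ge1$, with
\begin{equation}\label{minor}
P^\ell(z,\cdot)\ge c_L\nu_r\qquad\text{whenever } r\le W(y)\le Lr .
\end{equation}
Put $b=2\Gamma+2$ and $I_t=[b^tLr,2b^tLr]$ for $1\le t\le\ell$. Suppose that $r\le W_{t-1}\le2b^{t-1}Lr$ and that $Q_t$ is heteroscedastic, and write $m,\sigma,A$ for the current values of the coefficients. Then the conditional density of $X_t$ is at least $c/r$ on $I_t$.

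Indeed, if $\sigma\ge cr$, restrict to $|\iota_t|\le1$ and use the positivity of $f$. If $A\ge cr$, restrict to $|\epsilon_t|\le1$. For $x\in I_t$ the number $v=x-m-\sigma\epsilon_t$ then lies in $[r,Cr]$, and the density of $A\iota_t^2$ at $v$ is at least $g(\sqrt{v/A})/(2\sqrt{Av})\ge c/r$.

Iterating gives (\ref{minor}). Under $\nu_r$ the regime is fixed and $y$ is uniform on $I_\ell\times\dots\times I_{\ell-p+1}$.

2. Let $W(y)\le r$, fix the next regime, and put $\Psi(v)=\PP(\sigma|\epsilon|>v)+\PP(A\iota^2>v)$. As $|m|+\sigma+A\le\Gamma r$, for $u\ge1$ we have
$$\PP_z(|X_1|>r)\ge c\Psi(3\Gamma r),$$
$$\PP_z(|X_1|>9\Gamma ur)\le\Psi(3\Gamma ur)\le Cu^{-\gamma/2}\Psi(3\Gamma r).$$
Take $s<\gamma/2$ in Assumption \ref{a3}. Integrating in $u$ and averaging, we get
\begin{equation}\label{over}
\EE[W_1^s;\,W_0\le r<W_1]\le Cr^s\,\pi(W>r).
\end{equation}

Fix $\lambda_1\in(\lambda,1)$ and put $V=\sum_{n<N}\lambda_1^{-n}P^nW^s$. For large $N$ we have $W^s\le V\le CW^s$ and $PV\le\lambda_1V+C$. So $PV\le\lambda_2V$ on $\{W>r_0\}$, for some $\lambda_2<1$ and $r_0\ge1$. For $r\ge r_0$, decompose according to the last visit to $\{W\le r\}$ and use (\ref{over}):
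$$\pi(W>Lr)\le(Lr)^{-s}\sum_{n\ge1}\lambda_2^{n-1}\,\EE[V(Z_1);\,W_0\le r<W_1]\le CL^{-s}\pi(W>r).$$
Fix $L>r_0$ with $CL^{-s}\le1/2$.

3. Let $E_0=\{W\le L\}$ and $E_j=\{L^j<W\le L^{j+1}\}$ for $j\ge1$. By step 2, $\pi(W>L^j)\le2\pi(E_j)$ for $j\ge1$. Apply (\ref{minor}) with $L^2$ in place of $L$. For a set $B$ with $\pi(B)\le1/2$, put
$$u_j=\nu_{L^j}(B),\qquad e_j=\int_{E_j\cup E_{j+1}}|1_B-u_j|\,d\pi .$$
Then $\sum_je_j\le C\,\EE|1_B(Z_0)-1_B(Z_\ell)|\le C\partial(B)$. Also $\pi(E_{j+1})|u_{j+1}-u_j|\le e_j+e_{j+1}$. Therefore
$$\pi(B)\le\int|1_B-u_0|\,d\pi\le\sum_je_j+\sum_j\pi(W>L^{j+1})\,|u_{j+1}-u_j|\le5\sum_je_j .$$
So $\Phi>0$, and Lemma \ref{cond} completes the proof. \hfill$\square$

\section{Summary and remarks}

All models in this paper are geometrically ergodic, yet the spectral gap and the central limit theorem for functions of finite variance hold only for some of them. For linear autoregressions with regular noise, Theorem \ref{linear} decides every case. For nonparametric trends with stable regimes and bounded volatility, Theorem \ref{nonpar} identifies the noise laws that guarantee a gap. Heavy tails, skewness and an explosive regime can each destroy it, and volatility proportional to the state restores it. The order of the model matters: under Assumption \ref{a4}, every linear autoregression of order one has a gap.

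Two cases remain open. We have not classified all linear switching models with an explosive regime, since Theorem \ref{switch} needs the past regimes to be readable from the direction of a large state. Nor have we treated volatility that is unbounded but grows more slowly than the state.

\end{document}
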